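# The Size of Tight Unit Commitment Formulations for Identical Units with Start-up, Shut-down and Demand Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A thermal unit with generation limits, start-up and shut-down capabilities, and minimum up and down times has a convex hull description of linear size. This paper determines how large the description can become when $G$ identical units must meet a demand over $T$ periods. We assume a positive minimum output, a minimum up time of at least two periods, and $G\le T$. If both capabilities equal the maximum output, the convex hull of the aggregated schedules still has linear size. If either capability is smaller, by any fixed amount, some instances need $2^{\Omega(T^{2/3}/\log T)}$ inequalities in every extended formulation, while $2^{O(T^{2/3}\log T)}$ always suffice. If both are smaller, the problem with the usual constant costs is strongly NP-hard, and under the Exponential Time Hypothesis $2/3$ is also the optimal exponent for its running time. The lower bounds use minimum up and down times that grow with $T$, and such growth is necessary.

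*Keywords:* Unit Commitment (UC), identical units, convex hull description, extension complexity.

## 1. Introduction

In the Unit Commitment (UC) problem, generating units are switched on and off so as to meet a demand at minimum cost. Mixed-integer models for UC are usually strengthened one unit at a time. Convex hull descriptions are known for minimum up and down times [18, 17] and, with additional variables, for ramping [11]; further ramping inequalities are given in [4, 19]. Gentile, Morales-España and Ramos [7] proved that $O(T)$ inequalities describe the convex hull for a unit with generation limits, start-up and shut-down capabilities, and minimum up and down times. As the recent overview by Elgersma et al. [5] points out, results of this kind leave out the demand balance.

The most favorable case for including the balance is a fleet of identical units. Such a fleet can be modeled exactly by counting the units that are online, starting up and shutting down [12]. Without the demand, the formulation of [7], scaled by the number of units, is still a convex hull description [16]. With the demand but without the two capabilities, it is enough to round the demand constraints.

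The main contribution of this paper is to show that capabilities and demand together force an exponential size, and to determine the exponent. Fix the power data of the unit, with positive minimum output. For fleets of $G\le T$ units with minimum up time at least two, we prove the following.

1. The convex hull of the aggregated schedules always has an extended formulation of size $2^{O(T^{2/3}\log T)}$.
2. If at least one capability is below the maximum output, there are instances with arbitrarily large $T$ that need size $2^{\Omega(T^{2/3}/\log T)}$.
3. If both are below the maximum output, the problem is strongly NP-hard for any constant costs with a positive no-load cost. It cannot be solved in time $2^{o(T^{2/3})}$ unless the Exponential Time Hypothesis (ETH) fails.

The hard instances have no ramping, reserve or network constraints. Their minimum up and down times are of order $T^{1/3}$ and $T^{2/3}$.

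The closest earlier work is by Bendotti, Fouilhoux and Rottner. They studied the multi-unit polytope with minimum up and down times and a demand [2], and proved that problem strongly NP-hard [3]. That hardness relies on differences between the units. We know of no earlier hardness result for identical units in the model of [7], and of no matching exponential bounds for it.

Several general ideas are borrowed. Formulation size is transferred through faces and projections as in [1], starting from the theorem of Göös, Jain and Watson [8]. The exponent $2/3$ is the one found for three-dimensional geometric problems by Marx and Sidiropoulos [15]. Here the three dimensions come from time shifts by one period, by the minimum up time and by the minimum down time. The upper bound combines dynamic programming formulations [13] with a pigeonhole argument of the kind used for circulant graphs [14].

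Section 2 fixes the notation and Section 3 gives the model. Section 4 proves the upper bounds and constructs the hard instances. Section 5 derives the complexity results, and Section 6 concludes.

## 2. Notation

There are $G$ identical units and $T\ge2$ periods, indexed by $t$. The demand in period $t$ is $D_t$. All data are rational.

### 2.1. Technical Parameters

- $\overline P/\underline P$: maximum/minimum output of a unit.
- $SU/SD$: largest output in the period of a start-up/in the period before a shut-down.
- $TU/TD$: minimum up/down time.

Throughout, $0<\underline P\le SU,SD\le\overline P$ and $TU\ge2$.

### 2.2. Decision Variables

- $u_t$: number of units online in period $t$.
- $v_t/w_t$: number of units that start up/shut down in period $t$, with $v_1=w_{T+1}=0$.

### 2.3. Formulation Size

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It does not increase on passing to a face or an affine image.

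For a graph $\Gamma$, let $\tau(\Gamma)$ be the minimum size of a vertex cover, and let $\operatorname{VC}(\Gamma)$ be the convex hull of the incidence vectors of the vertex covers.

## 3. Modeling the Fleet's Operation

Summing the constraints of [7] over the units gives

$$u_t-u_{t-1}=v_t-w_t\qquad t=2,\dots,T\tag{1}$$

$$\sum_{j=\max(2,\,t-TU+1)}^{t}v_j\le u_t\qquad t=2,\dots,T\tag{2}$$

$$\sum_{j=\max(2,\,t-TD+1)}^{t}w_j\le G-u_t\qquad t=2,\dots,T\tag{3}$$

$$0\le u_t\le G,\qquad v_t,w_t\ge0.\tag{4}$$

The total output must equal the demand, so

$$\underline Pu_t\le D_t\le c_t:=\overline Pu_t-(\overline P-SU)v_t-(\overline P-SD)w_{t+1}\qquad t=1,\dots,T.\tag{5}$$

A *schedule* is an integer solution of (1)-(4). It is *feasible* if it satisfies (5).

This aggregation is known to be exact [12], and we recall why. Suppose that individual commitments have been built up to period $t-1$. By (1)-(3), at least $w_t$ online units are free to shut down, and at least $v_t$ offline units are free to start up. Hence every schedule is a sum of $G$ individual commitments. Since $TU\ge2$, their possible total outputs in period $t$ form the interval $[\underline Pu_t,c_t]$.

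We also use the cumulative variables $X_t=u_1+\sum_{j=2}^tv_j$ and $Y_t=\sum_{j=2}^tw_j$, with $X_t=u_1$ and $Y_t=0$ for $t\le1$. Then $u_t=X_t-Y_t$, and (1)-(4) become

$$X_{t-1}\le X_t,\quad Y_{t-1}\le Y_t,\quad Y_t\le X_{t-TU},\quad X_t\le Y_{t-TD}+G\qquad t=1,\dots,T.\tag{6}$$

A *run* is a maximal interval in which a unit is online. Its first period is its *start* and its last period is its *end*. If $u_1=u_T=0$, list all starts as $s_1\le s_2\le\cdots$ and all ends as $e_1\le e_2\le\cdots$. Then (6) gives

$$e_i\ge s_i+TU-1,\qquad s_{i+G}\ge e_i+TD+1.\tag{7}$$

## 4. Size of the convex hull

**Definition 1.** Let $Q$ be the convex hull of the feasible schedules $(u,v,w)$, and let $U$ be its projection onto the variables $u$.

The polytope $U$ is a linear image of the convex hull of any unit-by-unit model. So is $Q$, if that model has start-up variables. Lower bounds therefore carry over to these models.

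### 4.1. Upper Bounds

The first statement is a standard consequence of network structure (compare [17]).

**Proposition 2.** *If $SU=SD=\overline P$, then $Q$ is described by (1)-(4) and $\lceil D_t/\overline P\rceil\le u_t\le\lfloor D_t/\underline P\rfloor$ for $t=1,\dots,T$.*

*Proof.* In the variables $X,Y$, with $Y_1=0$, each constraint bounds a difference of two variables by an integer. The system is therefore totally unimodular. □

**Theorem 3.** *Let $\omega=\min\{T^{2/3},\max(TU,TD)\}$. Then $\operatorname{xc}(Q)\le(GT)^{O(\omega)}$, and a linear function can be optimized over $Q$ with $(GT)^{O(\omega)}$ arithmetic operations. If $TU=TD$, then $T^{2/3}$ can be replaced by $T^{1/2}$.*

*Proof.* In the variables $X,Y$, each constraint of (5)-(6) involves only period 1 and the periods of one of the sets $\{t-1,t,t+1\}$, $\{t-TU,t\}$, $\{t-TD,t\}$. We first find a sequence of $O(T)$ small sets $B_i$ of periods with two properties: each constraint lies within some $B_i$, and the sets containing any given period are consecutive.

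One choice is $B_i=\{1\}\cup[i,i+\max(TU,TD)]$.

For a second choice, take a prime $M$ with $T<M\le2T$ and put $m=\lceil M^{1/3}\rceil-1$. Divide $[0,M)^3$ into $m^3<M$ equal cubes. Two of the $M$ points $\lambda(1,TU,TD)\bmod M$ fall in the same cube. Their difference gives $\lambda\not\equiv0 \pmod M$ such that $\lambda$, $\lambda TU$ and $\lambda TD$ are all within $M/m$ of a multiple of $M$.

The map $\pi(t)=\lambda t\bmod M$ is injective on the periods. It sends each of the three sets above into a cyclic interval of $\beta+1$ residues, where $\beta=2\lceil M/m\rceil$. Hence the sets

$$B_i=\{1\}\cup\{t:\ \pi(t)<\beta\ \text{ or }\ i\le\pi(t)\le i+\beta\},\qquad i=0,\dots,M-1,$$

have both properties, and their size is $O(T^{2/3})$. If $TU=TD$, the same argument in two dimensions gives size $O(T^{1/2})$.

Now build a layered digraph. The nodes of layer $i$ are the assignments of values in $\{0,\dots,GT\}$ to $(X_t,Y_t)_{t\in B_i}$ that satisfy the constraints lying within $B_i$. Join two nodes of consecutive layers if they agree on their common variables. The paths through all layers correspond to the feasible schedules. The associated unit flow polytope is integral and maps linearly onto $Q$, and optimization is a shortest path problem. □

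In particular, the size is polynomial in $G$ and $T$ when the minimum up and down times are bounded.

### 4.2. Prescribing Start-ups and Shut-downs

From now on $\underline P<\overline P$, and we put $h=\lceil2\overline P/(\overline P-\underline P)\rceil$. We show that the demand can confine every start and end to a prescribed interval.

**Definition 4.** A *plan* consists of $N$ planned runs. Run $i$ has a *start window* $S_i$ and an *end window* $E_i$. These are intervals in $[2,T-1]$ with $\max S_i<\min E_i$, and both sequences of windows are in chronological order. The windows form groups, and any two groups are separated by a period lying in no window. Each group is of one of two types:

- A *batch* consists of $m\ge1$ equal one-period windows of the same kind.
- A *chain* is a sequence of windows of at least two periods each, with all start windows before all end windows. The last period of each window is the first period of the next. A window with two neighbors of its own kind has at least three periods.

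Put $\bar u_t=|\{i:\min S_i\le t\le\max E_i\}|$. We require $\bar u_t\ge h$ in all periods of all chains.

The *demand of a plan* is defined by the following table, where $m=1$ for a window of a chain.

| Period $t$ | $D_t$ |
|---|---|
| shared by two start windows of a chain | $\overline P(\bar u_t-2)+\min\{\overline P,2SU\}$ |
| shared by two end windows of a chain | $\overline P(\bar u_t-2)+\min\{\overline P,2SD\}$ |
| shared by a start and an end window | $\overline P(\bar u_t-1)+\min\{SU,SD\}$ |
| any other last period of a start window | $\overline P(\bar u_t-m)+m\,SU$ |
| any other first period of an end window | $\overline P(\bar u_t-m)+m\,SD$ |
| all remaining periods | $\underline P\,\bar u_t$ |

Note that $D_1=D_T=0$, so every feasible schedule has $u_1=u_T=0$.

A start or end is *early* if it occurs in the first period of its window, and *late* if it occurs in the last. A schedule *follows the plan* if it has $N$ runs, with $s_i\in S_i$ and $e_i\in E_i$, and any two neighboring windows of a chain obey the relevant rule:

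- **(SS)** For two starts: if the first is late, the second is early.
- **(EE)** For two ends: if the second is early, the first is late.
- **(SE)** For a start and an end: if the start is late, the end is not early.

**Lemma 5.** *Let $SU,SD<\overline P$, and let $D$ be the demand of a plan with $N$ runs. A schedule with $u_1=u_T=0$ and at most $N$ runs is feasible if and only if it follows the plan.*

*Proof.* Let the schedule be feasible. Consider a group that contains start windows and begins in period $l$. Put $H=\bar u_{l-1}$. Since $D_{l-1}=\underline PH$, we have $u_{l-1}\le H$.

If the group is a batch, then $\overline PH+m\,SU\le c_l\le\overline Pu_{l-1}+SU\,v_l$, so $v_l\ge m$. If it is a chain, let $t$ be the last period of its $k$-th start window. In every case of the table, $D_t>\overline P(H+k-1)$. Thus $u_t\ge H+k$, and at least $k$ starts lie in $[l,t]$.

The same arguments, with time reversed, apply to ends. This accounts for $N$ starts and $N$ ends. Hence each group contains exactly its planned numbers of starts and ends, within the unions of its start and end windows respectively, and there are no others. In particular, $u_{l-1}=H$.

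Suppose that the $k$-th start window of a chain begins in period $t$, with $k\ge2$. By the condition on window lengths, period $t-1$ falls under the last line of the table, so $u_{t-1}\le H+k-1$. No end lies in $[l-1,t-1]$, so at most $k-1$ starts lie in $[l,t-1]$. Therefore the $k$-th start of the chain lies in its $k$-th start window. Ends are symmetric.

It remains to show that, when all starts and ends lie in their windows, (5) is equivalent to the rules. In a chain, $\bar u_t\ge h$ gives $\overline P(\bar u_t-2)\ge\underline P\bar u_t$. It follows that $D_t\ge\underline P\bar u_t\ge\underline Pu_t$ in every period.

A run contributes to $c_t$ the amount $SU$ at its start, $SD$ at its end, and $\overline P$ in between. So $D_t\le c_t$ holds in the fourth and fifth lines of the table. It also holds in the sixth, because $c_t=\overline P\bar u_t$ outside the windows and $c_t\ge\overline P(\bar u_t-1)$ in an unshared period of a chain.

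In the first line, the two runs contribute $SU$ in total if (SS) is violated, and at least $\min\{\overline P,2SU\}>SU$ otherwise. The second line and (EE) are symmetric.

In the third line, the demand allows a loss of $\max\{\overline P-SU,\overline P-SD\}$ from $\overline P\bar u_t$. A late start loses the first amount and an early end loses the second. Both amounts are positive, so the inequality is equivalent to (SE). □

### 4.3. Units with Both Capabilities

**Theorem 6.** *Fix $\underline P,\overline P,SU,SD$ with $SU,SD<\overline P$, and an integer $\Delta\ge1$. Given a graph $\Gamma$ with $\nu$ vertices and maximum degree at most $\Delta$, one can construct in polynomial time an instance with $G\le T=\Theta(\nu^{3/2})$, and an integer $N$, such that:*

*(i) every feasible schedule has $N$ start-ups and $N$ shut-downs, and the minimum of $\sum_tu_t$ is $N\cdot TU+\tau(\Gamma)$;*

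*(ii) $\operatorname{VC}(\Gamma)$ is an affine image of a face of $U$.*

The idea is that one late run forces others to be late. Lateness moves forward by $TU+TD$ periods through (7), backward by about $TU$ periods through (SE), and forward by a chosen distance through (SS) and (EE). Each vertex is a source of lateness, and the signals from adjacent vertices meet in a contradiction. Stopping a signal costs one additional online period.

*Proof.* Put

$$n=\lceil\sqrt\nu\rceil+\Delta+h,\qquad W=10n+30,\qquad K=4n+6,\qquad J=4\Delta n+1,$$

$$TU=W+2,\qquad TD=KW-TU,\qquad T=(JK+1)W.$$

We call period $(jK+k)W+p$, where $0\le k<K$ and $1\le p\le W$, *position* $p$ of *frame* $(j,k)$. We call $j$ the *day* and $k$ the *layer*. A day has $TU+TD$ periods. Runs will start on days $0,\dots,J-1$.

To place a run at $[p,p']$ in a frame means that these positions form its start window. Its end window lies $TU-1$ periods later, at positions $[p+1,p'+1]$ of the next frame. We use three patterns:

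- a *fixed run* at $p$ is placed at $[p,p]$;
- a *short run* at $p$ is placed at $[p,p+1]$;
- a *bridge* from $p$ to $p'$ consists of a short run at $p$, a *middle run* placed at $[p+1,p']$, and a short run at $p'$.

*Arranging the graph.* Color the vertices properly with $\Delta+1$ colors, and split the color classes into stable sets of size at most $n$. At most $\nu/n+\Delta+1\le n$ sets are needed. Call them *rows* $1,\dots,n$, allowing empty rows.

Each row meets at most $\Delta n$ edges. So we can greedily color the edges with colors $1,\dots,2\Delta n$ in such a way that no row meets two edges of the same color.

Give the vertices $a$ of each row distinct positions $x_a\in\{15,20,\dots,5(n+2)\}$. For row $r$, put $y_r=5(n+3+r)$.

*The runs.* Place the following runs.

- **(a)** For each vertex $a$, in row $r$, place a short run at $x_a$ in layer $4r+3$ on every day. These are its *vertex runs*. Place also a short run at $x_a$ in frame $(0,4r+4)$, and reduce its end window to the last period. This is the *root* of $a$. All these runs are *owned* by $a$.

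Next, for each edge $aa'$ of color $q$, with $a$ in row $r$ and $a'$ in row $r'<r$, place the runs (b) and (c).

- **(b)** On day $2q-1$, place a short run at $x_{a'}$ in layer $4r'+2$, a bridge from $x_{a'}$ to $y_r$ in layer $4r'+1$, and a short run at $y_r$ in layer $4r'$. Repeat this last run on day $2q$, and call its two copies the *stored runs*. All these runs are owned by $a'$.
- **(c)** On day $2q$, place a short run at $x_a$ in layer $4r+2$, a bridge from $x_a$ to $y_r-1$ in layer $4r+1$, and a short run at $y_r-1$ in each of the layers $4r,4r-1,\dots,4r'$. The one in layer $4r'$ is the *probe*. All these runs are owned by $a$.
- **(d)** Finally, whenever a run of (c), at position $p$, lies to the right of a stored run in the same frame, place a fixed run at $p$ in that layer on the previous day.

*The units.* Introduce one unit for all vertex runs of a vertex, one for each pair of stored runs, and one for each run of (d) together with the run of (c) that caused it. Introduce one unit for every remaining run.

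Each layer has two *depot* positions:

| Layer $k$ | Left depot | Right depot |
|---|---|---|
| even | $5$ | $10n+20$ |
| $k\equiv1\pmod4$ | $10$ | $10n+25$ |
| $k\equiv3\pmod4$ | $5(n+3)$ | $10n+25$ |

Give each unit a fixed run at the left depot of its layer on every day before its runs above, and at the right depot on every day after them. In each layer add $h$ *permanent units*, which have a fixed run at the right depot every day.

Let $G$ be the number of units. Each has one planned run per day, so there are $N=GJ$ runs, which we number chronologically. Each edge accounts for at most $4n+6$ units. Hence

$$G\le2\nu+\Delta\nu(2n+3)+Kh\le19\Delta n^3\le T.$$

The rest of the proof consists of four claims.

**Claim 1.** These runs form a plan. Windows are neighbors in a chain exactly in the following cases:

1. the start windows, and the end windows, of consecutive runs of a bridge;
2. the start windows, and the end windows, of a probe and the stored run in its frame;
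3. the start window of a short run and the end window of a short run at the same position in the preceding frame. These two runs have the same owner.

*Proof of Claim 1.* A frame contains the start windows of its own runs and the end windows of the runs of the preceding frame. Apart from those of middle runs, each window lies within positions $[5i-1,5i+2]$ for some $i$. Consecutive ranges of this form are separated by one period.

Consecutive frames have different depots, since $K$ is even, and no other short or fixed run uses the range of a depot. By (a)-(d), two windows in any other common range arise only as in cases 2 and 3. In particular, no run of (d) has a run in its range in an adjacent frame, and the frame after a root contains only depot runs.

Now let row $r$ have a bridge from $p$ to $p'$ on some day. We check the runs of that day in layers $4r,4r+1,4r+2$, other than the bridge and its two adjoining short runs. On an odd day they are depot runs, or runs of (d), which lie at positions at least $p'+4$. On an even day $p'=y_r-1$, and they are depot runs, or runs at positions $y_{r''}-1$ with $r''>r$. The depots of these three layers lie outside $[p-3,p'+3]$. So none of these windows meets or adjoins a window of the bridge.

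Writing S and E for start and end windows, the chains therefore have the forms S, E, SE, SS, SEE, SSSE and SEEE. Only the windows of middle runs have two neighbors of their own kind, and they have at least nine periods. All one-period windows form batches. Finally, the permanent units of the preceding frame give $\bar u_t\ge h$ in every chain. **End of Claim 1.**

We take $D$ to be the demand of this plan.

**Claim 2.** The numbers of two vertex runs of the same vertex on consecutive days differ by $G$. The same holds for the two stored runs of an edge.

*Proof of Claim 2.* Each unit has one planned run per day, always in the same layer. So it suffices to show that no unit of that layer changes side with respect to the run between the two days.

In a layer with vertex runs, the vertex units keep their positions, and all other units stay to their right.

For stored runs, note first that no unit moves to the left. A unit to the right of the stored run on day $2q$ is either at the right depot or performs a run of (c). In the first case it was at that depot on day $2q-1$, because the only non-depot runs of that frame are the stored run and runs of (d). In the second case it was already to the right, by (d). **End of Claim 2.**

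Call run $i$ *long* if $e_i-s_i+1>TU$.

**Claim 3.** Every feasible schedule follows the plan, and the owners of its long runs form a vertex cover.

*Proof of Claim 3.* Since $u_1=u_T=0$, a unit with $J+1$ runs would need at least $J(TU+TD)+TU>T$ periods. So there are at most $N$ runs, and Lemma 5 applies.

Suppose that, for some edge $aa'$ as in (b) and (c), neither endpoint owns a long run. By (7), all their runs have length $TU$. Each of these runs, other than a root, therefore starts and ends at the same relative place in its two windows. The two roots start late, because of their reduced end windows.

By (SE), the vertex runs of $a$ and $a'$ on day 0 are late. By (7), $s_{i+G}\ge s_i+KW$, so Claim 2 shows that all their vertex runs are late. Two more applications of (SE) show that the first run of each of the edge's two bridges is late.

By (SS), the middle run of each bridge is early, and hence not late. By (EE), the last run of each bridge is not early, and hence late.

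On the side of $a$, repeated use of (SE) shows that the probe is late. On the side of $a'$, rule (SE) shows that the first stored run is late, and by Claim 2 so is the second. The probe and the second stored run now violate (SS), a contradiction. **End of Claim 3.**

**Claim 4.** For each vertex cover $C$ there is a feasible schedule whose long runs are exactly the roots of the vertices in $C$.

*Proof of Claim 4.* Consider first the runs other than probes. For an owner in $C$, start the short runs early and the middle runs late. For an owner outside $C$, do the opposite. Then start each probe late if the stored run in its frame is early, and early otherwise. Give length $TU$ to every run except the roots, whose ends are prescribed.

Assign the runs to the units introduced above. The starting position of a unit never decreases from one day to the next, and after a root the unit moves to the right depot. So the minimum down times hold, and we have a schedule.

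Rules (SS) and (EE) hold in cases 1 and 2 of Claim 1 by construction. In case 3, the two runs both start early or both start late, unless the second is a probe. If the run leading to the probe of $aa'$ is late, then $a\notin C$. Hence $a'\in C$, the stored run is early, and the probe is late. So (SE) holds too, and the schedule is feasible by Lemma 5. **End of Claim 4.**

We have $\sum_tu_t=\sum_i(e_i-s_i+1)$, and a long root has length $TU+1$. Thus Claims 3 and 4 prove (i).

For (ii), let $t_a$ be the first period of the start window of the root of $a$, and put $\xi_a=u_{t_a}-\bar u_{t_a}+1$. This period lies in no other window. So in a feasible schedule $\xi_a=1$ if the root is long, and $\xi_a=0$ otherwise. The inequality

$$\sum_tu_t-\sum_a\xi_a\ \ge\ N\cdot TU$$

is valid for $U$, with equality exactly when all long runs are roots. By Claims 3 and 4, the affine map $u\mapsto\xi$ sends this face onto $\operatorname{VC}(\Gamma)$. □

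### 4.4. Units with One Capability

For the polytope $Q$, one capability is enough. The signals are now carried by the equations of a face, and the capability is needed only where two signals meet.

**Theorem 7.** *Fix $\underline P,\overline P,SU,SD$ with $\min\{SU,SD\}<\overline P$, and an integer $\Delta\ge1$. For every graph $\Gamma$ with $\nu$ vertices and maximum degree at most $\Delta$, there is an instance with $G\le T=\Theta(\nu^{3/2})$ such that $\operatorname{VC}(\Gamma)$ is an affine image of a face of $Q$.*

*Proof.* Reversing time exchanges $SU$ and $SD$, so assume $SU<\overline P$. Use the runs and units of the previous proof, with three changes:

- set $TU=W$ and $TD=(K-1)W$;
- treat the roots as ordinary short runs;
- replace each bridge from $p$ to $p'$ by a single run, with one unit, which starts either at $p$ (early) or at $p'+1$ (late).

Claim 2 remains valid, with the same proof.

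For any vertex set $C$, let $\sigma_C$ be the schedule in which all runs have length $W$, and an owned run is early if its owner is in $C$ and late otherwise. This now includes the probes. Write $X^\circ$ and $u^\circ$ for the values in $\sigma_\emptyset$, and for any schedule put $\delta_t=X_t-X_t^\circ$.

Call $t$ a *free period* of an owned run if it is at or after the early start and before the late start. A period is free for at most one run. In $\sigma_C$, we have $\delta_t=1$ in the free periods with owner in $C$, and $\delta_t=0$ elsewhere. Moreover,

$$Y_t=X_{t-W},\qquad u_t-u_t^\circ=\delta_t-\delta_{t-W}.\tag{8}$$

*The demand.* In the free period $t$ of the second stored run of an edge, set
$$D_t=\overline P(u_t^\circ-1)+\min\{\overline P,2SU\}.$$
No run ends in this period. As in Lemma 5, $\sigma_C$ satisfies $D_t\le c_t$ unless the probe and the stored run are both late. It also satisfies $\underline Pu_t\le D_t$, because $u_t\le u_t^\circ+1$ and $u_t^\circ-1\ge h$.

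In every other period set $D_t=\underline P\max_Cu_t(\sigma_C)$. If $u_t(\sigma_C)$ does not depend on $C$, then (5) holds. Otherwise $u_t$ varies by at most 2, and the permanent units give
$$c_t\ge\underline Pu_t+(\overline P-\underline P)h\ge D_t.$$
Hence $\sigma_C$ is feasible exactly when $C$ is a vertex cover.

*The face.* Let $F$ be the smallest face of $Q$ containing all feasible $\sigma_C$. Any valid inequality that is tight at all of them is tight on $F$. We apply this to $Y_t\le X_{t-W}$, to $\underline Pu_t\le D_t$, to $v_t\ge0$, and to $X_{t+KW}\le X_t+G$, which follows from (6). It shows that every schedule in $F$ satisfies (8) and the following equations:

- (F1) $\delta_t=\delta_{t-W}$, if neither period is free, or if both are free with the same owner;
- (F2) $\delta_t=\delta_{t-1}$, if $t$ is not a possible start of any run;
- (F3) $\delta_{t+KW}=\delta_t$, for the free periods of two runs as in Claim 2.

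We show by induction on the frames that $\delta_t=0$ whenever $t$ is not free. This holds for $t\le0$, since $D_1=0$. If $t-W$ is not free, it follows from (F1).

Suppose then that $t-W$ is free, and let $t'>t$ be the first period for which $t'-W$ is not free. The maximal interval of free periods containing $t-W$ comes from a short run, a former bridge, or a probe with its stored run. By the layout checked in Claim 1, the next frame has at most one run with a possible start in the corresponding positions or just after them. This run has a free period at the first position of the interval, and its late start is at the following position. Since $t$ is not free, no run can start in $(t,t']$. So $t'$ is not free either, and (F2) and (F1) give $\delta_t=\delta_{t'}=\delta_{t'-W}=0$.

Next, (F1)-(F3) connect all free periods with the same owner $a$, along the routes used in Claim 3. So $\delta$ has a common value $\xi_a$ on them. At the free period $t$ of the root of $a$, we have $v_t=\xi_a$ and $v_{t+1}=1-\xi_a$. Thus $\xi_a\in\{0,1\}$.

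By (8), the schedule is $\sigma_C$ for $C=\{a:\xi_a=1\}$. The schedules in $F$ are therefore exactly the $\sigma_C$ with $C$ a vertex cover, and $\xi$ maps $F$ onto $\operatorname{VC}(\Gamma)$. □

## 5. Complexity Results

### 5.1. Size of Tight Formulations

Göös, Jain and Watson [8, Theorem 1 and the remark following it] proved that there is a family of $\nu$-vertex graphs of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$.

**Corollary 8.** *Fix $\underline P,\overline P,SU,SD$, and consider the instances with $G\le T$.*

- *If $SU=SD=\overline P$, then $\operatorname{xc}(Q)=O(T)$.*
- *Otherwise $\operatorname{xc}(Q)\le2^{O(T^{2/3}\log T)}$ for all instances, and $\operatorname{xc}(Q)\ge2^{\Omega(T^{2/3}/\log T)}$ for some instances with arbitrarily large $T$.*
- *If both $SU<\overline P$ and $SD<\overline P$, the lower bound also holds for $\operatorname{xc}(U)$.*

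*Proof.* The upper bounds are Proposition 2 and Theorem 3. The map $\xi\mapsto\mathbf 1-\xi$ sends $\operatorname{VC}(\Gamma)$ onto the stable set polytope of $\Gamma$. The lower bounds follow by applying Theorems 6 and 7 to the graphs of [8], since $\nu=\Theta(T^{2/3})$. □

A recent preprint [20] reports bounds of $2^{\Omega(\nu)}$ for stable set formulations on graphs of bounded degree. Using it in place of [8] would remove the logarithm from the lower bound. Our statements do not depend on it.

### 5.2. Running Time

The usual objective has constant linear-variable, no-load, start-up and shut-down costs. For identical units it equals

$$C^{\mathrm{LV}}\sum_tD_t+C^{\mathrm{NL}}\sum_tu_t+C^{\mathrm{SU}}\sum_tv_t+C^{\mathrm{SD}}\sum_tw_t.\tag{9}$$

ETH states that, for some $\varepsilon>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{\varepsilon k})$. Minimum vertex cover on graphs of maximum degree three is NP-hard [6], and under ETH it cannot be solved in time $2^{o(\nu)}$ [9, 10].

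**Corollary 9.** *Fix power data with $SU,SD<\overline P$ and costs with $C^{\mathrm{NL}}>0$. Let the input consist of $G\le T$, $TU$, $TD$ and the demands. Minimizing (9) over the feasible schedules is strongly NP-hard. Up to factors polynomial in the input length, it can be done in time $2^{O(T^{2/3}\log T)}$, but not in time $2^{o(T^{2/3})}$ unless ETH fails.*

*Proof.* The algorithm is given by Theorem 3. In the instances of Theorem 6, only the second term of (9) varies, so the optimal value determines $\tau(\Gamma)$. The demands have bounded denominators and magnitude $O(G)$, and $T^{2/3}=O(\nu)$. Taking $\Delta=3$ proves both hardness statements. □

The power and cost data of each of the ten generators in [7, Table 1] satisfy these hypotheses. The hard instances need longer minimum up and down times than those listed there.

## 6. Conclusion

The linear-size convex hull of [7] cannot be extended to include the demand balance, even for identical units. With at most $T$ units, any fixed start-up or shut-down capability below the maximum output raises the worst-case size from linear to exponential in $T^{2/3}$, up to logarithmic factors in the exponent. When both capabilities are below the maximum output, the same exponent governs the running time for constant costs, under ETH.

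Two cases are not settled here. For $TU=TD$ we proved an upper bound with exponent $1/2$, but no matching lower bound. When only one capability is below the maximum output, we determined the exponent of the formulation size, but not the complexity of minimizing (9).
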